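\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry,hyperref}
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\DeclareMathOperator{\Var}{Var}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Ea}{E_{\mathrm{a}}}
\newcommand{\Eq}{E_{\mathrm{q}}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{Exact Fluctuation Exponents of the Soft-Covering Free Energy for Strictly Positive Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The output distribution of a random constant-composition code of rate $R$ defines a partition function $Z_n(\beta|\cC)=\sum_{\by}[P_{Y^n|\cC}(\by)]^\beta$. Merhav recently computed its annealed free energy and proved self-averaging in part of the $(\beta,R)$ plane. We determine how far self-averaging can be sharpened, for every discrete memoryless channel with strictly positive transition probabilities and positive mutual information. For all $\beta>0$ and $R>0$ we give single-letter formulas for two exponents of the output R\'enyi entropy of order $\beta$, the Shannon entropy included. The \emph{annealed} exponent $\Ea$ governs its standard deviation, and the \emph{quenched} exponent $\Eq$ governs its typical distance from the median. The main step is a lower bound: an interval exponentially shorter than $e^{-n\Eq}$ contains the entropy with exponentially small probability. Both exponents exceed $R/2$. Wherever the bulk branch of the free energy dominates, they coincide, they are smaller than $R$, and a central limit theorem holds. At all sufficiently small rates they differ, and the Gaussian limit fails. For the binary symmetric channel at $\beta=2$, we locate this freezing transition explicitly, at a rate where the free energy is smooth.
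\end{abstract}

\tableofcontents

\section{Introduction}

Draw a codebook $\cC=(\bX_1,\dots,\bX_M)$, $M=\lfloor e^{nR}\rfloor$, at random from a type class, and send a uniformly chosen codeword over a discrete memoryless channel $W$. The output is distributed according to
\begin{equation}
P_{Y^n|\cC}(\by)=\frac1M\sum_{m=1}^M W^n(\by|\bX_m).
\end{equation}
Merhav \cite{M26} proposed to study this mixture through its partition function or, equivalently, its R\'enyi entropy,
\begin{equation}
Z_n(\beta|\cC)=\sum_{\by}[P_{Y^n|\cC}(\by)]^\beta,\qquad
H_\beta(\cC)=\frac{\log Z_n(\beta|\cC)}{1-\beta},
\end{equation}
where $H_1(\cC)$ is understood as the Shannon entropy. He showed that the annealed free energy $\psi(\beta,R)=\lim\frac1n\log\E Z_n$ is the larger of a bulk branch $\psi_{\rm b}$ and a sparse branch $\psi_{\rm s}$. He also proved that $\frac1n\log Z_n\to\psi$ almost surely when $\beta\ge1$ and $R$ exceeds the rate $R^\star(\beta)$ above which the bulk branch dominates \cite[Theorem 3.5]{M26}.

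According to that theorem, two independent codebooks have the same $\log Z_n$ up to $o(n)$. How close are they really? The answer limits every possible refinement, because no formula that depends only on the ensemble can predict the entropy of the drawn code more accurately. We answer the question on the exponential scale. Throughout, all transition probabilities are assumed positive, and so is the mutual information. The results are as follows.
\begin{itemize}
\item For all $\beta,R>0$, the standard deviation of $H_\beta(\cC)$ is $e^{-n\Ea+o(n)}$, and its distance from its median is almost surely $e^{-n\Eq+o(n)}$. No other deterministic centering has a better exponent. Both $\Ea$ and $\Eq$ have single-letter formulas (Theorem~\ref{thm:main}).
\item Always $\Eq\ge\Ea>R/2$. When $\psi=\psi_{\rm b}$, we have $\Ea=\Eq<R$. Thus the $o(n)$ in Merhav's theorem can be improved beyond $M^{-1/2}$ by a suitable centering, but never to $M^{-1}$. For each $\beta$ and all sufficiently small $R$, we have $\Eq>\Ea$, and we call the fluctuations frozen (Theorem~\ref{thm:phase}).
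\item Under a single-letter condition that holds whenever $\psi=\psi_{\rm b}$, the standardized partition function (for $\beta=1$, the standardized entropy) is asymptotically Gaussian. In the frozen phase it tends to zero in probability (Theorem~\ref{thm:clt}).
\end{itemize}

The mechanism is easy to describe. All words of a type class are equivalent under coordinate permutations, so a single codeword reveals nothing about $Z_n$, and the disorder enters through \emph{pairs} of codewords. There are about $e^{n(2R-I)}$ pairs of a joint type with mutual information $I$, and this number fluctuates by its square root. The variance feels all joint types, whereas a typical code contains only those with $I\le2R$. For $\beta=2$, $Z_n$ is a sum over pairs and its variance is elementary. For general $\beta$, arbitrarily many codewords interact, and the work lies in justifying the picture.

We turn to earlier work. Exact exponents for ensemble \emph{averages} of soft-covering distances were found in \cite{PTM,YT,YC}. Concentration results include Cuff's high-probability lemma \cite{Cuff}, the concentration of total variation on the scale $M^{-1/2}$ \cite[Lemma 2]{YC}, and the self-averaging of hypothesis-testing exponents \cite{M26b}. These bound fluctuations from above only. We know of no earlier determination of the fluctuation exponent of the output entropy. The constraint $I\le2R$ comes from the theory of typical random codes \cite{BF,M18}, as does, up to sign, the function $a(Q_Y)$ below. Concentration of the error exponent is studied in \cite{TMWG,TCFG}. The latter paper also gives conditions under which the union bound is asymptotically Gaussian, and observes that a gap between typical and average exponents obstructs a Gaussian limit. In the random energy model, a transition of the fluctuations at a point where the free energy is smooth was established in \cite{BKL}.

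As for methods, our upper bound iterates the Efron--Stein inequality \cite{ES,Hou} in a conditioned ensemble. Our lower bound plants one pair of codewords. It shares with Chatterjee's method \cite{Cha} the idea of moving a random variable by a perturbation that is hard to detect. The central limit theorem follows the martingale scheme used by Hall \cite{Hall} for degenerate $U$-statistics.

Section~\ref{sec:model} sets the notation. Section~\ref{sec:main} derives the exponents and their phase structure. Section~\ref{sec:example} treats an example, Section~\ref{sec:appl} lists consequences, and Section~\ref{sec:concl} concludes. The central limit theorem is proved in the Appendix.

\section{Model, Definitions and Notation}\label{sec:model}

The alphabets $\mathcal X$ and $\mathcal Y$ are finite, and $P$ is a rational input distribution. We assume throughout that
\begin{equation}\label{eq:ass}
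P(x)>0\ \text{ and }\ W(y|x)>0\ \text{ for all }x,y,\quad\text{and the rows of $W$ are not all equal.}
\end{equation}
The numbers $\beta,R>0$ are fixed, and $n$ runs over the integers for which $P$ is an $n$-type. Boldface letters denote $n$-sequences. The codewords are independent and uniform on the type class $\cT$ of $P$, and $\av{\cdot}$ denotes the average over $\cT$. We put $w_\bx(\by)=W^n(\by|\bx)$. For a list of words, $S(\by)$ is the sum of $w_\bx(\by)$ over the list. Logarithms are natural.

We write $u_n\lesssim v_n$ if $u_n\le e^{o(n)}v_n$, uniformly in the sequences, types and lists involved, and $u_n\doteq v_n$ if this holds in both directions. We write $u_n\ll v_n$ if $u_n\le e^{-cn}v_n$ for some $c>0$ and all large $n$. The standard estimates of the method of types \cite{CK} are used freely.

The letter $Q$ denotes a joint distribution of some of the variables $X,X',X'',Y$, in which each of $X,X',X''$ has law $P$. Entropies and mutual informations refer to the $Q$ under discussion, and $\hat I$ is empirical mutual information. We set $\ell=-\E_Q\log W(Y|X)$, and define $\ell'$ and $\ell''$ in the same way from $X'$ and $X''$. These are bounded linear functions of $Q$. Two operations will recur.
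\begin{itemize}
\item \emph{Mixing} $Q$ with the product of its marginals, with weight $t$, multiplies $I(X;Y)$, $I(X;X')$ and $I(X'';X,X')$ by at most $1-t$, by convexity.
\item \emph{Rounding} $nQ$ down and filling the $O(1)$ remaining positions gives an $n$-type within $O(1/n)$ of $Q$. The filling can preserve every single-variable marginal that is an $n$-type.
\end{itemize}

The two branches of \cite[Theorem 3.1]{M26} combine into
\begin{equation}\label{eq:Psi}
\Psi:=\psi(\beta,R)+\beta R=\max_{Q_{XY}}\big\{R+H(Y|X)-\beta\ell+(\beta-1)[R-I(X;Y)]_+\big\},
\end{equation}
and $\psi=\psi_{\rm b}$ means that some maximizer has $I(X;Y)\le R$. Define also
\begin{equation}\label{eq:a}
a=a(Q_Y)=\min\big\{\ell+I(X;Y)-R:\ I(X;Y)\le R\big\},
\end{equation}
the minimum being over couplings of $P$ and $Q_Y$. This function is continuous. Lower semicontinuity follows from compactness. Upper semicontinuity follows by passing $Y$ through a maximal coupling of $Q_Y$ with a nearby law, which cannot increase $I(X;Y)$. Directly from the definition, every $Q_{XY}$ satisfies
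\begin{equation}\label{eq:basic}
\ell-\min\{\ell,a\}\ge[R-I(X;Y)]_+ .
\end{equation}

Consider a list of between $M-3$ and $M$ independent codewords. Let $\bz$ be any of $\by$, $\bx$, $(\bx,\bx')$, $(\bx,\bx',\by)$, and let $Z$ be the corresponding variables. For a joint type $Q_{X''Z}$ consistent with $\bz$, let $N=N(Q|\bz)$ count the words of the list that have this joint type with $\bz$. It is binomial, with $\E N\doteq e^{n[R-I(X'';Z)]}$. Call the list \emph{regular} if all these enumerators satisfy $N\le2\E N+n^2$, and also $N\ge\E N/2$ whenever $\E N\ge n^2$. By the Chernoff and union bounds, the list is irregular with probability at most $e^{O(n)-n^2/8}$. All variables whose moments we take are bounded by $e^{O(n)}$, so irregular lists never affect an exponent.

\begin{lemma}[Regular lists]\label{lem:reg}
For a regular list:
\begin{itemize}
\item[(a)] $N(Q|\bz)\doteq e^{n[R-I(X'';Z)]_+}$ whenever $N(Q|\bz)\ge1$.
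\item[(b)] With $a$ evaluated at the type of $\by$,
\[
e^{-na}\lesssim S(\by)\lesssim e^{-na}+\max\{w_{\bx''}(\by):\ \bx''\text{ in the list},\ \hat I(\bx'';\by)>R\},
\]
where an empty maximum is zero.
\item[(c)] $\sum_\by S(\by)^\beta\doteq e^{n\Psi}$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) is immediate. Since $S(\by)=\sum_QN(Q|\by)e^{-n\ell}$, it gives the upper bound in (b). For the lower bound, mix the minimizer in \eqref{eq:a} with an arbitrarily small weight, round it, and use $N\ge\E N/2$. For (c), note that $N(Q|\by)^\beta\doteq N(Q|\by)e^{n(\beta-1)[R-I(X;Y)]_+}$ by (a). Counting codeword by codeword gives $\sum_\by N(Q|\by)\doteq e^{n[R+H(Y|X)]}$. Now maximize over $Q$.
\end{proof}

Part (c) shows that $\frac1n\log Z_n\to\psi$ almost surely even where the sparse branch dominates, and not $\frac1n\log Z_n\to\psi_{\rm b}$ as suggested in \cite{M26}. A sparse type is rare for a given output, but every codeword has its own outputs of that type. The same observation is used for a different quantity in \cite{M26b}. The distinction between quenched and annealed behavior therefore first appears in the fluctuations.

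\section{Fluctuation Exponents and their Phase Structure}\label{sec:main}

\begin{definition}[Configurations and exponents]
A \emph{pair configuration} is any $Q_{XX'Y}$. Its weight is
\begin{equation}
\Gamma(Q)=H(Y|X,X')-\ell-\ell'-(\beta-2)\min\{\ell,\ell',a(Q_Y)\}.
\end{equation}
When $\beta>2$, and only then, we also admit \emph{triple configurations}. These are the $Q_{XX'X''Y}$ with $I(X'';X,X')\le R$, and their weight is
\begin{equation}
\Gamma(Q)=H(Y|X,X')-\ell-\ell'-(\beta-2)\ell''-[I(X'';X,X',Y)-R]_+.
\end{equation}
With the maximum taken over all configurations, let
\begin{equation}
J(Q)=R-\tfrac12I(X;X')+\Gamma(Q),\qquad \Phi(\rho)=\max_{Q:\ I(X;X')\le\rho}J(Q).
\end{equation}
The annealed and quenched fluctuation exponents are
\begin{equation}
\Ea(\beta,R)=\Psi-\Phi(\infty),\qquad \Eq(\beta,R)=\Psi-\Phi(2R).
\end{equation}
\end{definition}

The function $J$ is continuous on a compact set, so the maxima exist and $\Phi$ is right-continuous.

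\begin{theorem}[Fluctuation exponents]\label{thm:main}
Assume \eqref{eq:ass}, and let $\beta,R>0$.
\begin{itemize}
\item[(a)] $\Var H_\beta(\cC)\doteq e^{-2n\Ea}$.
\item[(b)] Let $\mu_n$ be a median of $H_\beta(\cC)$. For every $\varepsilon>0$,
\begin{align}
\Prb\big\{|H_\beta(\cC)-\mu_n|>e^{-n(\Eq-\varepsilon)}\big\}&\ll1,\\
\sup_{c\in\mathbb R}\ \Prb\big\{|H_\beta(\cC)-c|\le e^{-n(\Eq+\varepsilon)}\big\}&\ll1.\label{eq:anti}
\end{align}
In particular, $\frac1n\log|H_\beta(\cC)-\mu_n|\to-\Eq$ almost surely.
\end{itemize}
\end{theorem}

The proof occupies the next four subsections.

\subsection{The Pair Interaction: Fluctuation Inequalities}

For any list, put $F=\sum_\by f(S(\by))$, where $f(s)=s^\beta/[\beta(\beta-1)]$ for $\beta\ne1$ and $f(s)=s\log s$ for $\beta=1$. For the whole codebook,
\begin{equation}\label{eq:FZ}
Z_n=\beta(\beta-1)M^{-\beta}F\quad(\beta\ne1),\qquad H_1=\log M-F/M\quad(\beta=1).
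\end{equation}
In both cases $f''(s)=s^{\beta-2}$. The \emph{interaction} of two words in the presence of a background list $B$, whose sum is $S$, is
\begin{align}
\Delta(\bx,\bx')&=F(\bx,\bx',B)-F(\bx,B)-F(\bx',B)+F(B)\notag\\
&=\sum_\by\int_0^{w_\bx(\by)}\!\!\int_0^{w_{\bx'}(\by)}(S(\by)+u+v)^{\beta-2}\,dv\,du\ \ge0.\label{eq:Delta}
\end{align}
For $K$ independent codewords, $\Delta$ without arguments means $\Delta(\bX_1,\bX_2)$ with $B=(\bX_3,\dots,\bX_K)$.

Fix $\rho\in(0,\infty]$, and call two words \emph{compatible} if $\hat I(\bx;\bx')\le\rho$. Let $q$ be the probability that a random word is incompatible with a given one, and let $\cG$ be the event that all $K$ words are pairwise compatible. In this subsection we assume $M\ge4$ and $M^2q\le1/8$, so that $\Prb(\cG)\ge1/2$ for $K\le M$.

\begin{lemma}[Conditioned Efron--Stein inequality]\label{lem:poin}
Let $\nu$ be the law of $K\le M$ independent codewords conditioned on $\cG$, and possibly also on the value of $\bX_1$. Let $G$ be a function of the list and, for each free index $m$, let $G_m$ be a function that does not depend on $\bX_m$. Then $\Var_\nu G\le2\sum_m\E_\nu(G-G_m)^2$.
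\end{lemma}

\begin{proof}
We use M.-F.~Chen's contraction argument for spectral gaps \cite[Theorem 13.1]{LP}. Call two lists in the support of $\nu$ adjacent if they differ in one position, and let $L(G)$ be the largest change of $G$ between adjacent lists. Since $3Mq<1$, any two lists are connected through a third one whose free entries are chosen greedily to be compatible with each other and with both lists. Thus $L(G)=0$ only for constant $G$.

Let $\E_m$ be the conditional expectation given all entries but the $m$th, and consider two adjacent lists that differ at $j$. The function $\E_jG$ takes the same value on both. For $m\ne j$, the two conditional laws of $\bX_m$ are uniform on sets of density at least $1-Mq$, and each of the two set differences has density at most $q$. They can therefore be coupled to agree except with probability $2q$. If they agree, the resulting lists are adjacent. Otherwise they are joined by three steps, through a value allowed for both. Hence $\E_mG$ changes by at most $(1+4q)L(G)$. With $k$ free indices,
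\[
L\Big(\sum_m\E_mG\Big)\le(k-1)(1+4q)L(G)\le(k-\tfrac12)L(G).
\]
So every nonconstant eigenfunction of the self-adjoint operator $\sum_m\E_m$ has eigenvalue at most $k-\frac12$. This gives $\sum_m\E_\nu(G-\E_mG)^2\ge\frac12\Var_\nu G$. Finally, $\E_\nu(G-\E_mG)^2\le\E_\nu(G-G_m)^2$.
\end{proof}

Let $Q$ be the joint type of some compatible pair, let $p_Q$ be its probability, and put $\Lambda=M\sqrt{p_Q}$. Let $\Prb_Q$ be the law of the codebook conditioned on $(\bX_1,\bX_2)$ having joint type $Q$, and let $\E^Q$ be the corresponding expectation. Each of $(\bX_1,B)$ and $(\bX_2,B)$ has the same law under $\Prb_Q$ as under $\Prb$. Set
\begin{equation}
\tau^2=\max_{K\in\{M-1,M\}}\E[\Delta^2\one_\cG].
\end{equation}

\begin{lemma}[Fluctuation inequalities]\label{lem:three}
For the codebook of size $M$:
\begin{itemize}
\item[(a)] $\Var(F\,|\,\cG)\le8M^2\tau^2$.
\item[(b)] $\sqrt{\Var F}\ge\frac12\Lambda\,(\E^Q\Delta-\E\Delta)$.
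\item[(c)] For all $0<\theta\le t$ and all real $c$,
\[
\Prb\{|F-c|\le t\}\le M^2q+\Prb_Q\{\Delta<\theta\}+80\Big(\frac{t}{\theta\Lambda}+\frac\tau\theta+\frac{M\tau^2}{t\theta}\Big).
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) For $K\in\{M-1,M\}$, let $g=F(\bX_1,\dots,\bX_K)-F(\bX_2,\dots,\bX_K)$. Coordinate permutations act transitively on $\cT$, and they preserve $F$ and compatibility. Hence the law of $g$ given $\cG$ and $\bX_1=\bx$ does not depend on $\bx$. Deleting another word from both lists changes $g$ by a copy of $\Delta$. Lemma~\ref{lem:poin} with $\bX_1$ fixed therefore gives
\begin{equation}\label{eq:g}
\Var(g\,|\,\cG)\le2M\,\E[\Delta^2|\cG]\le4M\tau^2 .
\end{equation}
Apply Lemma~\ref{lem:poin} again, with $G=F$ and $G_m=F(\cC\text{ without }\bX_m)+\E[g|\cG]$.

(b) Let $T=\sum_{m\ne m'}\big(p_Q^{-1}\one\{(\bX_m,\bX_{m'})\text{ has type }Q\}-1\big)$. Each summand has mean zero given either one of its words. Summands belonging to different unordered pairs are thus orthogonal, and $\E T^2\le2M(M-1)/p_Q$. For any function $G$ that is symmetric in the codewords, $\E[GT]=M(M-1)(\E^QG-\E G)$. By the Cauchy--Schwarz inequality,
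\begin{equation}\label{eq:plant}
|\E^QG-\E G|\le2\sqrt{\Var G}\,/\Lambda .
\end{equation}
Take $G=F$, and note that $F-\Delta$ has the same mean under both laws.

(c) Let $\phi(u)=1/(1+e^{-(u-c)/t})$. Then $0\le\phi\le1$, $0\le\phi'\le1/t$ and $|\phi''|\le1/t^2$. Moreover, $\phi'\ge1/(10t)$ on $[c-2t,c+t]$. We first show that planting barely affects $\one_\cG\phi(F-\Delta)$.

Let $\bar g=\E[g|\cG]$ for $K=M-1$. Put $\xi_i=F(\bX_i,B)-F(B)-\bar g$ for $i=1,2$, and $F_0=F(B)+2\bar g$. Then $F-\Delta=F_0+\xi_1+\xi_2$. By \eqref{eq:g}, the expectation of $\xi_i^2\one_\cG$ is at most $4M\tau^2$ under either law. The variable $\Pi=\phi(F_0+\xi_1)+\phi(F_0+\xi_2)-\phi(F_0)$ satisfies
\[
|\Pi|\le2,\qquad|\phi(F-\Delta)-\Pi|\le\frac{|\xi_1\xi_2|}{t^2}\le\frac{\xi_1^2+\xi_2^2}{2t^2}.
\]
Let $\cG_0\supseteq\cG$ be the event that the words of $B$ are pairwise compatible. Then $\one_{\cG_0}\Pi$ has the same mean under both laws. Also, $\cG_0\setminus\cG$ has probability at most $2Mq\le1/\Lambda$ under both. Consequently,
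\[
\E[\one_\cG\phi(F-\Delta)]-\E^Q[\one_\cG\phi(F-\Delta)]\le\frac4\Lambda+\frac{8M\tau^2}{t^2}.
\]
Next, \eqref{eq:plant} gives $\E^Q[\one_\cG\phi(F)]-\E[\one_\cG\phi(F)]\le1/\Lambda$, and the bound on $\phi'$ gives $\E[\one_\cG(\phi(F)-\phi(F-\Delta))]\le\tau/t$. Adding these three inequalities,
\[
\E^Q\big[\one_\cG\big(\phi(F)-\phi(F-\Delta)\big)\big]\le\frac5\Lambda+\frac\tau t+\frac{8M\tau^2}{t^2}.
\]
Since $\Delta\ge0$, the left side is at least $\frac{\theta}{10t}\Prb_Q\{\cG,\ |F-c|\le t,\ \Delta\ge\theta\}$. To return to $\Prb$, apply \eqref{eq:plant} to the indicator of $\cG\cap\{|F-c|\le t\}$. This costs $1/\Lambda\le t/(\theta\Lambda)$. Finally, $\Prb(\cG^c)\le M^2q$.
\end{proof}

\subsection{The Pair Interaction: Exponential Order}

The \emph{symmetrization} of $Q$ is the average of $Q$ and its image under the exchange of $X$ and $X'$. It does not increase $I(X;X')$. Let $h(\bx,\bx')$ be the maximum of $e^{n\Gamma(Q)}$ over configurations for which $Q_{XX'}$ is the joint type of $(\bx,\bx')$ or its symmetrization. For a random word $\bX$ and $s\ge1$, summing over types gives
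\begin{equation}\label{eq:hmom}
\E\big[h(\bx,\bX)^s\one\{\hat I(\bx;\bX)\le\rho\}\big]\lesssim\exp\Big\{n\max_{I(X;X')\le\rho}[s\Gamma(Q)-I(X;X')]\Big\}.
\end{equation}
We denote the right side for $\rho=\infty$ by $\sigma_s^s$.

\begin{lemma}[Size of the interaction]\label{lem:size}
\leavevmode
\begin{itemize}
\item[(a)] $M\tau\lesssim e^{n\Phi(\rho)}$.
\item[(b)] For a regular background $B$ and fixed $s\ge1$,
\[
\av{\Delta(\cdot,\bx')^s}\lesssim\sigma_s^s+M^{-1}\max_{\bx''\in B}h(\bx',\bx'')^s.
\]
\item[(c)] Let $Q$ be a configuration, with $I(X'';X,X')<R$ if it is a triple, and let $Q_n$ be its rounding. If $(\bx,\bx')$ has joint type $(Q_n)_{XX'}$ and $B$ is random, then $\Prb\{\Delta(\bx,\bx')<e^{n[\Gamma(Q)-\varepsilon]}\}\ll1$ for every $\varepsilon>0$.
\end{itemize}
\end{lemma}

\begin{proof}
Abbreviate $w_\bx(\by),w_{\bx'}(\by),w_{\bx''}(\by)$ to $w,w',w''$. We claim that there is a kernel $\Xi\ge0$ such that, for regular $B$,
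\begin{equation}\label{eq:split}
\Delta(\bx,\bx')^s\lesssim h(\bx,\bx')^s+\sum_{\bx''\in B}\Xi(\bx,\bx',\bx'')^s,\qquad
\av{\Xi(\cdot,\bx',\bx'')^s}\lesssim\frac{h(\bx',\bx'')^s}{M}.
\end{equation}

\emph{The case $\beta\le2$.} Here we take $\Xi=0$. The integrand in \eqref{eq:Delta} is at most $(S+u)^{\beta/2-1}(S+v)^{\beta/2-1}$, and
\[
\int_0^w(S+u)^{\beta/2-1}du\le\tfrac2\beta\,w\max\{w,S\}^{\beta/2-1}.
\]
By Lemma~\ref{lem:reg}(b), the outputs of joint type $Q$ with $(\bx,\bx')$ therefore contribute with exponent at most
\[
H(Y|X,X')-\ell-\ell'+(1-\tfrac\beta2)\big(\min\{\ell,a\}+\min\{\ell',a\}\big).
\]
This expression is concave for fixed $Q_Y$, is invariant under the exchange of $X$ and $X'$, and equals $\Gamma(Q)$ when $\ell=\ell'$. It is thus at most the weight of the symmetrization of $Q$.

\emph{The case $\beta>2$.} Put
\[
\Xi(\bx,\bx',\bx'')=\sum_\by ww'(w'')^{\beta-2}\,\one\big\{\hat I(\bx'';\by)>R,\ w''\ge\max(w,e^{-na})\big\}.
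\]
The integrand in \eqref{eq:Delta} is at most $(S+w+w')^{\beta-2}$. By Lemma~\ref{lem:reg}(b),
\[
\Delta(\bx,\bx')\lesssim\sum_\by ww'\max\{w,w',e^{-na}\}^{\beta-2}+\sum_{\bx''\in B}\Xi(\bx,\bx',\bx'').
\]
The first sum is $\lesssim h(\bx,\bx')$, by the definition of the pair weight. In the second sum, a joint type of $(\bx,\bx',\bx'',\by)$ with $I(X'';X,X')\le R$ contributes with exponent at most
\[
R-I(X'';X,X')+H(Y|X,X',X'')-\ell-\ell'-(\beta-2)\ell''.
\]
This is its triple weight, because $I(X'';X,X',Y)\ge I(X'';Y)>R$. Only $e^{o(n)}$ words of $B$ have $\hat I(\bx'';\bx,\bx')>R$, so the power $s$ may be taken inside the sum over them. This proves the first half of \eqref{eq:split}.

For the second half, note that
\[
\Xi(\bx,\bx',\bx'')\le\sum_\by w'(w'')^{\beta-1}\lesssim h(\bx',\bx'').
\]
Also, $R-I(X;Y)-\ell\le-\min\{\ell,a\}$ by \eqref{eq:basic}. Averaging over $\bx$ type by type therefore gives $M\av{w\one\{w\le w''\}}\lesssim\max\{w'',e^{-na}\}$. It follows that $M\av{\Xi(\cdot,\bx',\bx'')}\lesssim\sum_\by w'(w'')^{\beta-1}\lesssim h(\bx',\bx'')$. The uniform bound and the bound on the mean together complete \eqref{eq:split}.

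(a) Take $s=2$ in \eqref{eq:split}. Of the event $\cG$, keep only the compatibility of $(\bx,\bx')$ in the first term, and only that of $(\bx',\bx'')$ in each term of the sum. Average over $\bx$ and apply \eqref{eq:hmom}.

(b) Averaging \eqref{eq:split} over $\bx$ gives the bound $\sigma_s^s+M^{-1}\sum_{\bx''\in B}h(\bx',\bx'')^s$. By Lemma~\ref{lem:reg}(a), the words with $\hat I(\bx';\bx'')\le R$ contribute $\lesssim\sigma_s^s$, and the other words number $e^{o(n)}$.

(c) Restricting the integrals in \eqref{eq:Delta} to their upper halves gives
\[
\Delta(\bx,\bx')\gtrsim\sum_\by ww'\max\{w,w',S(\by)\}^{\beta-2}.
\]
Let $\mathcal S$ be the set of $\by$ with joint type $(Q_n)_{XX'Y}$ with $(\bx,\bx')$, so that $|\mathcal S|\doteq e^{nH(Y|X,X')}$. For a pair configuration and $\beta\ge2$, sum over $\mathcal S$ and use $S(\by)\gtrsim e^{-na}$.

For $\beta<2$ we need an upper bound on $S$. Let $a_\delta$ be the minimum in \eqref{eq:a} with the constraint relaxed to $I(X;Y)\le R+\delta$. By compactness, $a_\delta$ is lower semicontinuous in $Q_Y$ and tends to $a$ as $\delta\downarrow0$. Fix $\by\in\mathcal S$. The probability that some word of $B$ has $\hat I(\bx'';\by)>R+\delta$ is $\lesssim e^{-n\delta}$. The expected contribution of all other words to $S(\by)$ is $\lesssim e^{-na_\delta}$. By Markov's inequality, $\Prb\{S(\by)>e^{-n(a_\delta-\delta)}\}\lesssim e^{-n\delta}$. By Markov's inequality again, the probability that this happens for more than half of $\mathcal S$ is $\lesssim e^{-n\delta}$. Sum over the remaining half and take $\delta$ small.

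For a triple configuration, let $B$ be regular. Since $I(X'';X,X')<R$, the number of pairs $(\bx'',\by)$, $\bx''\in B$, that complete $(\bx,\bx')$ to the type $Q_n$ has exponent
\[
R-I(X'';X,X')+H(Y|X,X',X'')=H(Y|X,X')+R-I(X'';X,X',Y).
\]
By Lemma~\ref{lem:reg}(a), each $\by$ occurs in $\lesssim e^{n[R-I(X'';X,X',Y)]_+}$ of these pairs. The number of distinct $\by$ therefore has exponent at least $H(Y|X,X')-[I(X'';X,X',Y)-R]_+$. Each of them has $S(\by)\gtrsim e^{-n\ell''}$, and the claim follows.
\end{proof}

\subsection{The Dominant Pairs are Dependent}

The lower bounds of Lemma~\ref{lem:three} are useful only if the planted pair interacts much more strongly than an ordinary pair. The next lemma guarantees this. We prepare two formulas for it. By the chain rule, a pair configuration has
\begin{equation}\label{eq:pair}
J=R+H(Y|X)-I(X';X,Y)+\tfrac12I(X;X')-\ell-\ell'-(\beta-2)\min\{\ell,\ell',a\}.
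\end{equation}
Call a triple configuration \emph{reducible} if $\ell''\ge\min\{\ell,\ell',a\}$. In that case $J(Q)\le J(Q_{XX'Y})$. For an irreducible one, the inequality $[u]_+\ge u$ and the chain rule give
\begin{multline}\label{eq:triple}
J\le2R+H(Y|X'')-I(X;X'',Y)-I(X';X,X'',Y)\\+\tfrac12I(X;X')-\ell-\ell'-(\beta-2)\ell'',
\end{multline}
and \eqref{eq:basic} gives
\begin{equation}\label{eq:gaps}
\ell-\ell''>[R-I(X;Y)]_+,\qquad\ell'-\ell''>[R-I(X';Y)]_+.
\end{equation}

\begin{lemma}\label{lem:dep}
Let $R\ge0$, $\rho>0$ and $\rho\ge R$. Every maximizer in the definition of $\Phi(\rho)$ has $I(X;X')>0$.
\end{lemma}

\begin{proof}
Suppose that $X$ and $X'$ are independent under a maximizer $Q$. If $Q$ is an irreducible triple, then \eqref{eq:pair}--\eqref{eq:gaps} yield
\[
J(Q)\le J(Q_{X''XY})+R-I(X';Y)-(\ell'-\ell'')<J(Q_{X''XY}).
\]
This is impossible, since $I(X'';X)\le R\le\rho$. A reducible triple can be replaced by $Q_{XX'Y}$. So we may assume that $Q$ is a pair configuration. The constraint $I(X;X')\le\rho$ is slack near $Q$.

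\emph{Case 1: $\beta>2$ and $\min\{\ell,\ell'\}\le a$.} Say $\ell\le\ell'$. Every pair configuration has $\Gamma\ge H(Y|X,X')-(\beta-1)\ell-\ell'$, with equality at $Q$. The maximum of the right side over $Q_{Y|XX'}$ is $\E_Q\log\Omega(X,X')$, where $\Omega(x,x')=\sum_yW(y|x)^{\beta-1}W(y|x')$. Hence $P\times P$ is a local maximizer of $\E_Q\log\Omega(X,X')-\frac12I(X;X')$. Choose $x,x'$ with different rows of $W$. The strict H\"older inequality gives $\Omega(x,x')\Omega(x',x)<\Omega(x,x)\Omega(x',x')$. Move mass $t$ from each of $(x,x')$, $(x',x)$ to each of $(x,x)$, $(x',x')$. The gain is of order $t$, while $I(X;X')=O(t^2)$, a contradiction.

\emph{Case 2: $\beta\le2$ or $a<\min\{\ell,\ell'\}$.} Write
\[
J=R-2H(P)+H(X,X',Y)+\tfrac12I(X;X')-\ell-\ell'-(\beta-2)\min\{\ell,\ell',a\}.
\]
Symmetrization preserves the independence, $Q_Y$ and $\ell+\ell'$, and it decreases neither $H(X,X',Y)$ nor $\min\{\ell,\ell'\}$. We may thus take $Q$ symmetric. A small step from $Q$ toward $Q_YQ_{X|Y}Q_{X'|Y}$ preserves $\ell,\ell',a$, and it increases $H(X,X',Y)$ unless the two laws coincide. So they coincide. Independence then reads $\sum_yQ(y)Q(x|y)^2=P(x)^2$, which forces $Q=P\times P\times Q_Y$.

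For symmetric configurations with $X,X'$ conditionally independent given $Y$,
\[
J\ge R+H(Y)-2I(X;Y)-\big[2\ell+(\beta-2)\min\{\ell,a\}\big],
\]
with equality at $Q$. The bracket increases in $\ell$ with slope at least $\min\{\beta,2\}$.

Suppose first that $\log W(y|x)$ is not of the form $u(x)+v(y)$ on $\mathcal X\times\operatorname{supp}Q_Y$. Then a perturbation of $P\times Q_Y$ with fixed marginals lowers $\ell$ by order $t$, while $I(X;Y)=O(t^2)$, a contradiction.

Suppose next that it is of this form. Since the rows of $W$ are not all equal, some letter $y_0$ lies outside the support of $Q_Y$. Replace $Q_Y$ by its mixture with the point mass at $y_0$, with weight $t$. All couplings of $P$ with the new law have the original value of $\ell$ up to $O(t)$, so $\ell$ and $a$ both change by $O(t)$. But $H(Y)$ grows by $t\log(1/t)-O(t)$, again a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

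Let $\rho_0$ be $\infty$ for part (a) and $2R$ for part (b), and write $\Phi=\Phi(\rho_0)$. Fix a maximizer, and let $I^*$ be its value of $I(X;X')$. By Lemma~\ref{lem:dep}, $I^*>0$. Take any $\delta\in(0,1)$ with $(6+R)\delta<I^*/4$. Mixing the maximizer with a small weight gives a configuration $Q$ to which Lemma~\ref{lem:size}(c) applies, and for which
\[
J(Q)\ge\Phi-\delta,\qquad I^*/2\le I:=I(X;X')<\rho_0.
\]
If $\rho_0=\infty$, take $\rho=\infty$, so that $q=0$. Otherwise, take $\rho>2R$ with $\Phi(\rho)\le\Phi+\delta$, so that $M^2q\ll1$. Plant the type $(Q_n)_{XX'}$ and put $\theta=e^{n[\Gamma(Q)-\delta]}$. Then $\Lambda\doteq e^{n(R-I/2)}$ and $\Lambda\theta\gtrsim e^{n(\Phi-2\delta)}$. By Lemma~\ref{lem:size},
\begin{equation}\label{eq:ratio}
M\tau\lesssim e^{n(\Phi+\delta)},\qquad\Prb_Q\{\Delta<\theta\}\ll1,\qquad\tau/\theta\lesssim e^{n(3\delta-I/2)}\ll1.
\end{equation}

When $\rho_0=\infty$, we have $\E^Q\Delta\ge\theta/2$ for large $n$, and $\E\Delta\le\tau\ll\theta$. Since $\delta$ is arbitrary, Lemma~\ref{lem:three}(a,b) gives
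\begin{equation}\label{eq:varF}
\Var F\doteq e^{2n\Phi(\infty)}.
\end{equation}

When $\rho_0=2R$, Lemma~\ref{lem:three}(a) and Chebyshev's inequality give
\begin{equation}\label{eq:upF}
\Prb\big\{|F-\E[F|\cG]|>e^{n(\Phi+2\delta)}\big\}\ll1.
\end{equation}
Here $\Lambda\gg1$, so we may take $t=\theta\Lambda^{1-\delta}$ in Lemma~\ref{lem:three}(c). Then $t/(\theta\Lambda)=\Lambda^{-\delta}\ll1$, and
\[
\frac{M\tau^2}{t\theta}=\Big(\frac\tau\theta\Big)^2\frac M\Lambda\,\Lambda^\delta\lesssim e^{n[(6+R)\delta-I/2]}\ll1.
\]
Together with \eqref{eq:ratio}, this yields
\begin{equation}\label{eq:lowF}
\sup_c\Prb\{|F-c|\le t\}\ll1,\qquad t\gtrsim e^{n[\Phi-(2+R)\delta]}.
\end{equation}

It remains to pass from $F$ to $H_\beta$. For two regular codebooks, \eqref{eq:FZ}, Lemma~\ref{lem:reg}(c) and the mean value theorem give
\begin{equation}\label{eq:transfer}
|H_\beta(\cC)-H_\beta(\cC')|\doteq e^{-n\Psi}|F(\cC)-F(\cC')|.
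\end{equation}
For $\beta=1$, this holds because $\Psi=R$. If $V,V'$ are independent copies of a variable with median $\mu$, then $\Var V=\frac12\E(V-V')^2$, and for all $r>0$ and $c$,
\begin{gather*}
\tfrac12\Prb\{|V-\mu|>r\}\le\Prb\{|V-V'|>r\}\le2\Prb\{|V-c|>r/2\},\\
\Prb\{|V-c|\le r/2\}^2\le\Prb\{|V-V'|\le r\}\le\sup_{c'}\Prb\{|V-c'|\le r\}.
\end{gather*}
Thus \eqref{eq:transfer} converts \eqref{eq:varF}--\eqref{eq:lowF} into the assertions of the theorem. The almost sure statement follows from the Borel--Cantelli lemma.\qed

\subsection{Phase Structure of the Fluctuations}

\begin{definition}[Frozen and unfrozen phases]
The point $(\beta,R)$ is \emph{unfrozen} if every unconstrained maximizer of $J$ has $I(X;X')<2R$. It is \emph{frozen} if every such maximizer has $I(X;X')>2R$, that is, if $\Ea<\Eq$.
\end{definition}

\begin{theorem}[Phase structure]\label{thm:phase}
Assume \eqref{eq:ass}, and let $\beta>0$.
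\begin{itemize}
\item[(a)] $\Eq\ge\Ea>R/2$ for every $R>0$.
\item[(b)] If $\psi(\beta,R)=\psi_{\rm b}(\beta,R)$, in particular if $\beta\ge1$ and $R\ge R^\star(\beta)$, then $(\beta,R)$ is unfrozen and $\Ea=\Eq<R$.
\item[(c)] The point $(\beta,R)$ is frozen for all sufficiently small $R>0$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Let $A(Q_{XY})=R+H(Y|X)-\ell-(\beta-1)\min\{\ell,a\}$. We claim that $A\le\Psi$, with equality only at maximizers of \eqref{eq:Psi}. If $\ell\le a$, then $I(X;Y)\ge R$ by \eqref{eq:basic}, and $A$ equals the objective in \eqref{eq:Psi}. If $a<\ell$, then
\[
A=[H(Y)-\beta a]-[\ell+I(X;Y)-R-a].
\]
The first bracket is the objective in \eqref{eq:Psi} at the coupling that attains $a$. By \eqref{eq:basic}, the second bracket is nonnegative, and it vanishes only if $Q_{XY}$ itself attains $a$. This proves the claim.

For a pair configuration with $\ell\le\ell'$, put $\kappa=I(X';X,Y)$. By \eqref{eq:pair},
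\begin{equation}\label{eq:JA}
J=A(Q_{XY})-\big[\kappa-\tfrac12I(X;X')\big]-\big[\ell'-\min\{\ell,a\}\big].
\end{equation}
Using \eqref{eq:basic} and $\kappa\ge\max\{I(X;X'),I(X';Y)\}$, we get
\begin{equation}\label{eq:key}
\Psi-J\ge\tfrac12\kappa+[R-I(X';Y)]_+\ge\tfrac12\max\{R,I(X;X')\}.
\end{equation}
Reducible triples inherit the outer inequality. For an irreducible triple, put $\kappa=I(X';X,X'',Y)$. Then \eqref{eq:triple} reads
\[
J\le A(Q_{X''Y})-\big[\kappa-\tfrac12I(X;X')\big]-[\ell'-\ell'']+\big[R-I(X;X'',Y)-(\ell-\ell'')\big].
\]
By \eqref{eq:gaps}, this gives \eqref{eq:key} with a strict first inequality.

It remains to exclude $\Psi-J=R/2$ for a pair configuration. Equality requires that $Q_{XY}$ maximize \eqref{eq:Psi} and that $\kappa=I(X;X')=I(X';Y)=R$. Such a maximizer is positive on $\mathcal X\times\operatorname{supp}Q_Y$. Indeed, otherwise mixing with weight $t$ would lower $I(X;Y)$ by order $t\log(1/t)$ and change $\ell$ by $O(t)$, while for fixed $Q_Y$ the objective decreases in $I(X;Y)$ with slope at least $\min\{\beta,1\}$. The equalities for $\kappa$ say that $Q(x'|x)=Q(x'|x,y)=Q(x'|y)$ on this set. So $X'$ is independent of $X$, which contradicts $I(X;X')=R$.

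(b) Let $Q_{XY}$ maximize \eqref{eq:Psi} with $I(X;Y)\le R$. It must attain $a$, so $\ell-a=R-I(X;Y)\ge0$ and $A=\Psi$. Let $X'$ be a conditionally independent copy of $X$ given $Y$. Then $\kappa=I(X;Y)$, and \eqref{eq:JA} gives $J=\Psi-R+\frac12I(X;X')$. If $I(X;X')=0$, this configuration is not a maximizer, by Lemma~\ref{lem:dep}. In either case $\Ea<R$. By \eqref{eq:key}, every maximizer then has $I(X;X')\le2\Ea<2R$. That $\psi=\psi_{\rm b}$ for $\beta\ge1$ and $R\ge R^\star(\beta)$ is \cite[Theorem 3.9]{M26}.

(c) By Pinsker's inequality, $a$, and hence $J$, converges uniformly to its value at $R=0$ as $R\downarrow0$. Every configuration for $R=0$ is also a configuration for $R>0$. Suppose there were unconstrained maximizers with $I(X;X')\le2R$ along a sequence $R\downarrow0$. A limit point would be an unconstrained maximizer for $R=0$ with $I(X;X')=0$, contrary to Lemma~\ref{lem:dep}.
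\end{proof}

The two phases also differ in their limit laws. The proof of the next theorem is in the Appendix.

\begin{theorem}[Limit laws]\label{thm:clt}
Assume \eqref{eq:ass}. Let $V_n=Z_n(\beta|\cC)$ if $\beta\ne1$, and $V_n=H_1(\cC)$ if $\beta=1$. Then $(V_n-\E V_n)/\sqrt{\Var V_n}$ converges in distribution to a standard Gaussian at every unfrozen point, and to zero at every frozen point.
\end{theorem}

\section{A Numerical Example}\label{sec:example}

Consider the binary symmetric channel with crossover probability $p=0.1$ and uniform $P$. A coupling $Q_{XX'}$ is determined by $d=Q\{X\ne X'\}$, and $I(X;X')=\log2-h_2(d)$, where $h_2$ is the binary entropy. Let $d(r)\le\frac12$ solve $\log2-h_2(d)=r$.

\medskip\noindent
\emph{Collision entropy, $\beta=2$.} The bulk objective is $-H(Y)-2D(Q_{Y|X}\|W|P)$. By data processing, its unconstrained maximum is $-\log2$, attained at $W$. Hence, by \cite[Theorem 3.9]{M26},
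\[
\psi(2,R)=-\log2+[R^\star-R]_+,\qquad R^\star=\log\big(2[p^2+(1-p)^2]\big)=0.4947.
\]
The maximum of $\Gamma$ over $Q_{Y|XX'}$ is $\log[p^2+(1-p)^2]+d\log\omega$, where $\omega=2p(1-p)/[p^2+(1-p)^2]$. It remains to minimize $\frac12[\log2-h_2(d)]+d\log(1/\omega)$. The unconstrained minimizer is $d^*=\omega^2/(1+\omega^2)$. The fluctuations are therefore frozen below, and unfrozen above, the rate
\[
R_{\rm f}=\tfrac12[\log2-h_2(d^*)]=0.2533,
\]
and
\begin{equation}\label{eq:bsc}
\Ea=[R-R^\star]_++\tfrac12\log\frac2{1+\omega^2},\qquad
\Eq=\begin{cases}R+d(2R)\log(1/\omega),&R<R_{\rm f},\\ \Ea,&R\ge R_{\rm f}.\end{cases}
\end{equation}

\begin{center}
\begin{tabular}{lcccccc}
\toprule
$R$ & $0^+$ & $0.05$ & $0.10$ & $0.20$ & $[R_{\rm f},R^\star]$ & $0.60$\\
\midrule
$\Ea(2,R)$ & 0.323 & 0.323 & 0.323 & 0.323 & 0.323 & 0.428\\
$\Eq(2,R)$ & 0.758 & 0.475 & 0.395 & 0.330 & 0.323 & 0.428\\
\bottomrule
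\end{tabular}
\end{center}

The quenched exponent falls, stays flat, and then rises. At low rates, adding codewords thus makes the entropy less predictable. The three boundaries of \cite{M26} lie at $I^{\rm b}(2)=0.368$, $R^\star(2)=0.495$ and $I^{\rm s}(2)=0.627$. So $R_{\rm f}$ is a fourth boundary, and $\psi(2,R)$ is linear across it.

\medskip\noindent
\emph{Shannon entropy, $\beta=1$.} Here $\Gamma\le H(Y|X,X')-\frac12(\ell+\ell')\le d\log\omega$, now with $\omega=2\sqrt{p(1-p)}=0.6$. The second inequality is tight for a configuration with uniform $Y$, with $\ell=\ell'$, and with $Q\{X\ne Y\}=d/2+(1-d)p$. The first is then tight provided that $d/2+(1-d)p\le d(R)$, since $a$ is attained at crossover $d(R)$ and so $\ell\le a$. For $R\le0.18$, this proviso holds at both the constrained and the unconstrained minimizing $d$. In that range, $\Ea=0.193$ and $R_{\rm f}=0.058$. Below $R_{\rm f}$ we get $\Eq=R+d(2R)\log(1/\omega)$. This is the expression found by Barg and Forney \cite{BF} for the error exponent of the typical code at low rates.

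\section{Applications and Implications}\label{sec:appl}

All statements here are under assumption \eqref{eq:ass}.

\medskip\noindent
1.~\emph{The limit of ensemble formulas.} By \eqref{eq:anti}, every deterministic approximation of $H_\beta(\cC)$ almost surely errs by at least $e^{-n\Eq-o(n)}$, however many correction terms it contains. The median attains this accuracy.

\medskip\noindent
2.~\emph{Soft covering and leakage.} Let $P_Y$ be the output law induced by $P$ and $W$. Every constant-composition code satisfies $D(P_{Y^n|\cC}\|P_Y^{\otimes n})=nH(P_Y)-H_1(\cC)$. The mutual information between the message and the output also differs from $H_1(\cC)$ by a constant. Theorem~\ref{thm:main} therefore gives the exact fluctuation exponents of both quantities. By Theorems~\ref{thm:phase}(b) and~\ref{thm:clt}, both are asymptotically Gaussian at every rate at or above the soft-covering threshold $R^\star(1)$.

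\medskip\noindent
3.~\emph{Concentration bounds.} The scale $M^{-1/2}$ is natural for a function of $M$ independent codewords. By Theorem~\ref{thm:phase}(a), it is never exponentially tight for the output entropy. In the frozen phase, even the true standard deviation overstates the typical deviation, by the factor $e^{n(\Eq-\Ea)+o(n)}$.

\section{Conclusion}\label{sec:concl}

For strictly positive channels with positive mutual information, we have found the exact exponential accuracy of self-averaging at every positive rate and temperature. The fluctuations are governed by pairs of codewords, and they freeze when the pairs that dominate the variance are absent from a typical code.

Several questions remain. Channels with zero transition probabilities, including the Z-channel of \cite{M26}, are not covered. Theorem~\ref{thm:clt} says nothing about points that are neither frozen nor unfrozen, and it does not identify the law of the frozen fluctuations on their own scale. We also have not shown that, for a general channel, the frozen rates form a single interval.

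\appendix
\section*{Appendix: Proof of Theorem~\ref{thm:clt}}

By \eqref{eq:FZ}, it suffices to treat $F$.

At a frozen point, $\Phi(2R)<\Phi(\infty)$. By \eqref{eq:varF} and \eqref{eq:upF} with $\delta$ small, $(F-\E[F|\cG])/\sqrt{\Var F}\to0$ in probability. Moreover,
\[
|\E F-\E[F|\cG]|=\frac{|\operatorname{Cov}(F,\one_\cG)|}{\Prb(\cG)}\le2\sqrt{\Prb(\cG^c)\Var F}=o(\sqrt{\Var F}).
\]
This proves the second assertion.

Now let the point be unfrozen. We use the Efron--Stein inequality, in the form of Lemma~\ref{lem:poin} with $\rho=\infty$, and two facts about martingale differences $e_j$ with conditional variances $v_j$. Let $s>2$.
\begin{itemize}
\item \emph{Rosenthal's inequality} \cite[Theorem 2.12]{HH}: $\E|\sum e_j|^s\le C_s\{\E(\sum v_j)^{s/2}+\sum\E|e_j|^s\}$.
\item \emph{The martingale central limit theorem} \cite[Section 3.2]{HH}: if, in a triangular array, $\sum\E|e_j|^s\to0$ and $\sum v_j\to1$ in probability, then $\sum e_j$ converges in distribution to a standard Gaussian.
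\end{itemize}

\noindent\emph{Step 1: exponents.} Write $\sigma=\sigma_2$, so that $\Var F\doteq M^2\sigma^2$. Lemma~\ref{lem:dep} gives $\sigma_1\ll\sigma$. The exponent of $M^2\sigma_s^s/(M\sigma)^s$ is
\[
\max_Q\Big\{s[J(Q)-\Phi(\infty)]-(s-2)\big[R-\tfrac12I(X;X')\big]\Big\}.
\]
Choose $\epsilon>0$ such that no maximizer of $J$ has $I(X;X')\ge2R-\epsilon$. On that compact set, $J-\Phi(\infty)$ is negative and bounded away from zero. Off it, $R-\frac12I(X;X')>\epsilon/2$. We can therefore fix $s$ slightly above $2$ such that
\begin{equation}\label{eq:s}
M^2\sigma_s^s\ll(M\sigma)^s.
\end{equation}

For a background $B$ of $M-2$ words, let $\eta(\bx)=\max_{\bx''\in B}h(\bx,\bx'')$ if $B$ is regular. Otherwise, let $\eta(\bx)=e^{Cn}$, with $C$ a large constant. By Lemma~\ref{lem:size}(b) and \eqref{eq:hmom}, for $r\in\{1,2,s\}$,
\begin{equation}\label{eq:eta}
\av{\Delta(\cdot,\bx)^r}\lesssim\sigma_r^r+\eta(\bx)^r/M\ \text{ for every $B$},\qquad\E\,\eta(\bx)^r\lesssim M\sigma_r^r.
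\end{equation}

\noindent\emph{Step 2: the martingale and its moments.} Let $g_m(\bx)$ be the increment of $F$ when $\bx$ is added to the codebook without $\bX_m$, minus the mean of this increment. By transitivity, that mean does not depend on $\bx$. Put $\gamma_m(\bx)=\E[g_m(\bx)|\bX_1,\dots,\bX_{m-1}]$. The martingale differences of $F$ are $\gamma_m(\bX_m)-\av{\gamma_m}$, and their conditional variances are
\[
v_m=\av{\gamma_m^2}-\av{\gamma_m}^2.
\]

For $j\ne m$, the variable $g_m(\bx)$ is $\Delta(\bx,\bX_j)$ plus a function that does not depend on $\bX_j$. Hence $\E g_m(\bx)^2\lesssim M\sigma^2$, by the Efron--Stein inequality. For the same reason, the $j$th martingale difference of $g_m(\bx)$ equals that of $\Delta(\bx,\bX_j)$. The inequalities of Rosenthal, Minkowski and Jensen, followed by \eqref{eq:eta}, give
\[
\E|g_m(\bx)|^s\lesssim M^{s/2}\,\E\big[\av{\Delta(\bx,\cdot)^2}^{s/2}\big]+M\,\E\av{\Delta(\bx,\cdot)^s}\lesssim(M\sigma^2)^{s/2}+M\sigma_s^s.
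\]
With \eqref{eq:s}, we obtain $M\,\E|\gamma_m(\bx)|^s\ll(M\sigma)^s$. This is the first condition of the central limit theorem. It also allows us to choose $b=M\sigma e^{-cn}$, with $c>0$ small, such that
\begin{equation}\label{eq:b}
M\sigma_1\le b\ll M\sigma,\qquad\E\av{\gamma_m^2\one\{|\gamma_m|>b\}}\le b^{2-s}\,\E\av{|\gamma_m|^s}\ll M\sigma^2.
\end{equation}
Since $\av{g_m}$ has mean zero, the Efron--Stein inequality and \eqref{eq:eta} also give
\begin{equation}\label{eq:mean}
\E\big[\av{\gamma_m}^2\big]\le\E\big[\av{g_m}^2\big]\lesssim M\,\E\big[\av{\Delta(\cdot,\bX_j)}^2\big]\lesssim M\sigma_1^2+\sigma^2\ll M\sigma^2.
\end{equation}

\noindent\emph{Step 3: the truncated conditional variance.} We bound the variance of $U=\av{\min\{\gamma_m^2,b^2\}}$. Fix $j<m$, and let $\E'$ be the conditional expectation given the words $\bX_i$ with $i<m$ and $i\ne j$. As background, take all words except the $j$th and the $m$th. Put $k(\bx,\bz)=\E'\Delta(\bx,\bz)$ and $\zeta(\bz)=(\E'\eta(\bz)^2)^{1/2}$. Then $\gamma_m(\bx)=u(\bx)+k(\bx,\bX_j)$, where the functions $u$, $k$ and $\zeta$ do not depend on $\bX_j$. The kernel $k$ is symmetric and nonnegative. By \eqref{eq:eta}, Step 2 and Jensen's inequality,
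\begin{equation}\label{eq:k}
\av{k(\cdot,\bz)}\lesssim\frac{b+\zeta(\bz)}M,\qquad\av{k(\cdot,\bz)^2}\lesssim\sigma^2+\frac{\zeta(\bz)^2}M,\qquad\E\av{u^2+\zeta^2}\lesssim M\sigma^2.
\end{equation}
Let $\bar u=\min\{|u|,b\}$ and $U_j=\av{\bar u^2}$. With $\bz=\bX_j$,
\[
|U-U_j|\le2\av{\bar u\,k(\cdot,\bz)}+\av{\min\{k(\cdot,\bz),b\}^2}.
\]
If $\zeta(\bz)>b$, each term is at most $2b\av{k(\cdot,\bz)}\lesssim b\zeta(\bz)/M$. If $\zeta(\bz)\le b$, the second term is $\lesssim\sigma^2+b\zeta(\bz)/M$, and the Cauchy--Schwarz inequality gives
\[
\av{\bar u\,k(\cdot,\bz)}^2\lesssim\frac bM\av{\bar u^2k(\cdot,\bz)}.
\]
By the symmetry of $k$, the average of the right side over all $\bz$ is
\[
\lesssim\frac b{M^2}\av{\bar u^2(b+\zeta)}\le\frac{b^2}{M^2}\av{\bar u^2+\bar u\zeta}.
\]
Combining the two cases and using the last part of \eqref{eq:k}, we get $\E(U-U_j)^2\lesssim\sigma^4+b^2\sigma^2/M$. The Efron--Stein inequality then yields
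\begin{equation}\label{eq:U}
\Var U\lesssim M\sigma^4+b^2\sigma^2\ll(M\sigma^2)^2.
\end{equation}

\noindent\emph{Step 4: conclusion.} By \eqref{eq:b}, \eqref{eq:mean} and \eqref{eq:U}, $\E|v_m-\E v_m|\ll M\sigma^2$, uniformly in $m$. Since $\sum_m\E v_m=\Var F\doteq M^2\sigma^2$, it follows that $\sum_mv_m/\Var F\to1$ in probability. This is the second condition of the central limit theorem.\qed

\end{document}
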